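\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Competitive Ratios in Online Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of regression functions is $c$-competitive if a forecaster can keep its
cumulative square loss below $c$ times that of the best function, plus a
constant independent of the horizon. In the familiar examples, either every
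$c>1$ is achievable or none is. We ask whether this is a general law, and show
that it is not: every $c\in(1,\infty)$ is the optimal ratio of some convex
symmetric class.

More generally, we study how the minimax value $V_n^\alpha$ of \cite{RS14}, in
which the forecaster's loss is multiplied by $1-\alpha$, can depend on $\alpha$.
Every nonnegative convex function of $(1-\alpha)/\alpha$ that vanishes at zero
is the limit of $V_n^\alpha/\log n$ for some class. In the other direction, for
every class, changing $\alpha$ within $(0,1)$ changes $V_n^\alpha$ by a factor
$O(\log n)$. Our examples attain this factor.
\end{abstract}

\section{Introduction}

A forecaster observes covariates $x_1,x_2,\ldots$ one at a time and predicts
each response $y_t$ before seeing it. Many of the earliest worst-case guarantees
for this problem have the form
\begin{equation}\label{eq:comp}
\sum_{t=1}^n(\hat y_t-y_t)^2\le c\,\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2+A,
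\end{equation}
where neither $c$ nor $A$ depends on $n$. Gradient descent achieves
\eqref{eq:comp} on a Hilbert ball \cite{CLW96}, and exponentiated gradient
achieves it on a simplex \cite{KW97}. In both cases any $c>1$ will do, with $A$
of order $1/(c-1)$ as $c\to1$. Optimizing over $c$ then gives an
\emph{optimistic rate}, a regret bound that grows with the square root of the
loss of the best function \cite{SST10}.

Rakhlin and Sridharan \cite{RS14} carried this approach over to arbitrary
classes. They multiply the forecaster's loss by $1-\alpha=1/c$ and bound the
minimax value $V_n^\alpha$ of the resulting game. In their entropy bound,
$\alpha$ appears only as a factor $1/\alpha$ in front of a complexity of $\F$.
This suggests that the choice of $\alpha\in(0,1)$ affects nothing but constants.
Is that so? In particular, if \eqref{eq:comp} is achievable with $c=100$, is it
achievable with $c=1.01$ and a larger $A$?

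There is good reason to expect a positive answer. For square loss and finitely
many experts, even $c=1$ is possible \cite{Vovk98}. For a binary class of
Littlestone dimension $d$ whose best member errs $L$ times, the optimal expected
number of mistakes is $L+\Theta(\sqrt{Ld}+d)$ \cite{FHMM23}. Thus one finite
parameter delivers all ratios at once. For real-valued classes, bounded loss on
noiseless data is characterized by a single dimension \cite{AHKKV23}; see
\cite{DMM26} for estimates of it. We know of no earlier class whose optimal
ratio under square loss lies strictly between $1$ and $\infty$, nor of a place
where the question is raised. The general upper and lower bounds of
\cite{RS14,JPR25} are separated by logarithmic factors and cannot decide it.

We show that the answer is negative, already for linear prediction with an
$\ell_1$ constraint. For each $\alpha^*\in(0,1)$ we construct a class for which
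$V_n^\alpha$ is bounded when $\alpha\ge\alpha^*$, and is asymptotic to
$(1/\alpha-1/\alpha^*)\log_2 n$ when $\alpha<\alpha^*$. Combining such classes
produces an arbitrary convex dependence on $1/\alpha$. We also prove that no
class has a jump of larger order than $\log n$, and that an intermediate ratio
forces the entropy exponent to be $2$. This is the point at which the rates of
\cite{RS14} change regime.

The construction uses many scales, each of which can cost the forecaster one
unit of loss. At each scale, a function displays fresh bits together with an
error-correcting encoding of its bits at all coarser scales. Nature may ignore
the encoding, and then the comparator pays for it at a fixed rate. If Nature
instead chooses responses correlated with the encoding, the forecaster can
list-decode the comparator. The fixed rate determines the competitive ratio.

\section{Background}

Let $\F$ be a nonempty class of functions $\X\to[-1,1]$. Responses and
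predictions lie in $[-B,B]$, where $B\ge1$. Write $\Lh$ and $L(f)$ for the
cumulative square losses of the forecaster and of $f$. For $\alpha\in(0,1)$ put
\[
\Reg^\alpha(f)=(1-\alpha)\Lh-L(f),\qquad s=s(\alpha)=\frac{1-\alpha}{\alpha}.
\]
As in \cite{RS14}, $V_n^\alpha$ is the infimum over forecasters of the supremum
of $\Reg^\alpha(f)$ over $f\in\F$ and sequences of length $n$. Appending rounds
with $y_t=f(x_t)$ cannot decrease $\Reg^\alpha(f)$. Hence a guarantee for length
$n$ also holds for shorter sequences, and $V_n^\alpha$ is nonnegative and
nondecreasing in $n$.

\begin{definition}
The \emph{competitive ratio} of $\F$ is
$c^*(\F)=\inf\{1/(1-\alpha):\alpha\in(0,1),\ \sup_nV_n^\alpha<\infty\}$, with
$\inf\emptyset=\infty$.
\end{definition}

Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs. A \emph{tree}
is a sequence whose $t$-th term is a function of $\epsilon_{1:t-1}$; we suppress
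this argument. We will use the following bound \cite[Lemma 4]{RS14}:
\begin{equation}\label{eq:offset}
V_n^\alpha\le\sup_{x,\mu,\eta}\E\sup_{f\in\F}\sum_{t=1}^n
\Big[4\epsilon_t\eta_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2-\alpha\eta_t^2\Big].
\end{equation}
Here $x$ is an $\X$-valued tree, and $\mu,\eta$ are real-valued trees.

\begin{definition}[\cite{RST15}]
The dimension $\fat_\beta(\F)$ is the largest $d$ for which there are trees
$x,\mu$ of depth $d$ such that every $\epsilon\in\{\pm1\}^d$ has an $f\in\F$
with $\epsilon_t(f(x_t)-\mu_t)\ge\beta/2$ for all $t\le d$.
\end{definition}

We work with the inverse sequence
$\beta_i=\sup\{\beta>0:\fat_\beta(\F)\ge i\}$, where $\sup\emptyset=0$. Thus
$\fat_\beta\asymp\beta^{-p}$ corresponds to $\beta_i\asymp i^{-1/p}$.

Given convex symmetric classes $\F_i$ on disjoint domains, their
\emph{$\ell_1$-sum} consists of the functions whose restriction to the $i$-th
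domain lies in $\nu_i\F_i$, for some $\nu_i\ge0$ with $\sum_i\nu_i\le1$. It is
convex and symmetric. If we run a separate forecaster on each domain, the
regrets add. The letter $C$ denotes absolute constants.

\section{Main Results}

Our first theorem answers the question of the introduction.

\begin{theorem}\label{thm:ratio}
Let $c\in(1,\infty)$ and $\alpha^*=1-1/c$. There is a convex symmetric class
$\F$ on a countable set with the following properties, for every $B\ge1$.
\begin{itemize}
\item For $\alpha\ge\alpha^*$, we have $\sup_nV_n^\alpha<\infty$. One forecaster
satisfies \eqref{eq:comp} for all $n$.
\item For $\alpha<\alpha^*$, we have
$V_n^\alpha=\big(\frac1\alpha-\frac1{\alpha^*}\big)\log_2n+O(\log\log n)$.
\end{itemize}
In particular, $c^*(\F)=c$.
\end{theorem}

\begin{theorem}\label{thm:profile}
Let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(0)=0$. There is a convex
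symmetric class such that, for each $\alpha\in(0,1)$ and uniformly in $B\ge1$,
\[
\lim_{n\to\infty}\frac{V_n^\alpha}{\log_2n}=\phi\Big(\frac{1-\alpha}{\alpha}\Big).
\]
\end{theorem}

The next theorem holds for all classes. It limits both the size of these effects
and the classes in which they can occur.

\begin{theorem}\label{thm:compare}
For all $\F$, $n\ge1$, $B\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:sandwich}
\frac{(1-\alpha)^2}{72}\,\max_{i\le n}\,i\beta_i^2\ \le\ V_n^\alpha\ \le\
\frac{C\log^3(e/\alpha)}{\alpha}\sum_{i=1}^n\beta_i^2 .
\end{equation}
Consequently:
\begin{itemize}
\item $c^*(\F)=1$ if $\sum_i\beta_i^2<\infty$, and $c^*(\F)=\infty$ if
$\sup_ii\beta_i^2=\infty$.
\item For all $\alpha,\alpha'\in(0,1)$,
\[
V_n^\alpha\le\frac{C\log^3(e/\alpha)}{\alpha(1-\alpha')^2}\,\log(en)\,V_n^{\alpha'}.
\]
For no pair $\alpha<\alpha'$ can $\log(en)$ be replaced by $o(\log n)$, even
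among convex symmetric classes.
\end{itemize}
\end{theorem}

\begin{remark}
When the range of the responses is unrestricted, Theorem~\ref{thm:profile} lists
all possible finite limits. The proof of \cite[Lemma 4]{RS14} expresses
$V_n^\alpha$ exactly as the supremum, over Nature's randomized strategies, of
\[
\E\sup_{f\in\F}\sum_t\big[2\xi_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2-\alpha\xi_t^2\big],
\]
where $\mu_t$ is the conditional mean of $y_t$ and $\xi_t=y_t-\mu_t$. After
taking the supremum over $B$, we may replace $\xi_t$ by $\xi_t/\alpha$. Each
summand becomes affine in $1/\alpha=1+s$. So $\sup_BV_n^\alpha$ is convex in $s$
and lies in $[0,sn]$. Any finite limit of positive multiples of such functions
is convex, nonnegative, and tends to $0$ as $s\to0$.
\end{remark}

\begin{remark}
The class of Theorem~\ref{thm:ratio} has both endpoints of an optimistic rate.
Its loss on noiseless data is bounded. Also $\beta_i=O(i^{-1/2})$ by
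\eqref{eq:sandwich}, so the upper bound with $\alpha=n^{-1/2}$ gives ordinary
regret $\tilde O(\sqrt n)$. Yet every regret bound that depends only on
$L^*=\inf_fL(f)$ fails to be $o(L^*)+O(1)$.
\end{remark}

We now derive the theorems from the lemmas of the following sections. The first
two use classes $\F_{k,\sigma}$, built in Section~\ref{sec:constr}, for which
the minimax value at long horizons is about $k(s-\sigma^2)_+$. The upper bound
for these classes holds for all real responses. Multiplying such a class by
$\sqrt a$ therefore multiplies the bound by $a$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ratio}}]
Set $\sigma^2=s(\alpha^*)$, so that $s-\sigma^2=1/\alpha-1/\alpha^*$. Let $\F$
be the $\ell_1$-sum of the classes $\F_{k,\sigma}$, $k\ge2+\sigma$. Fix
$\alpha$. The components with $k<2/\sqrt\alpha$ occupy a finite domain, on which
Lemma~\ref{lem:wh} gives bounded regret. On the others use
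Lemma~\ref{lem:upper}. Since $\sum\nu_k\le1$ and $\sum k^{-2}<\infty$, we obtain
a forecaster, independent of $n$, with
\[
\sup_{f\in\F}\Reg^\alpha(f)\le(s-\sigma^2)_+\log_2n+O(1).
\]
For the lower bound take $k=\lfloor\log_2n-15\log_2\log_2n\rfloor$, so that
$k^{15}2^k\le n$. For large $n$ the responses in Lemma~\ref{lem:walk} lie in
$[-1,1]$, and hence $V_n^\alpha\ge k(s-\sigma^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:profile}}]
Take a supporting line of $\phi$ at each positive rational. These lines have
nonnegative slope and are nonpositive at zero. So
$\phi(s)=\sup_{l\ge1}a_l(s-\sigma_l^2)_+$ for some $a_l,\sigma_l\ge0$. Let $\F$
be the $\ell_1$-sum of the classes $\sqrt{a_l}\,\F_{k,\sigma_l}$ over all pairs
$(k,l)$ with
\[
l+(1+a_l)(1+\sigma_l)^2\le\sqrt{\log k}.
\]
Each $l$ occurs with all large $k$. As above, Lemma~\ref{lem:walk} gives
$\liminf V_n^\alpha/\log_2n\ge a_l(s-\sigma_l^2)_+$ for each $l$.

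For the upper bound, the finitely many components with $k<2/\sqrt\alpha$ again
contribute $O(1)$. On components with $k>n$ we have $f^2\le1/n$ and we predict
zero. Since $(1-\alpha)y^2-(f-y)^2\le sf^2$, these rounds contribute at most $s$
in total. By Lemma~\ref{lem:upper}, the remaining components contribute at most
\[
\phi(s)\log_2n+C\alpha^{-2}\sqrt{\log n}+2\sum_kk^{-2}\log k.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compare}}]
The upper bound in \eqref{eq:sandwich} follows from \eqref{eq:offset} and
Lemma~\ref{lem:chain}. The lower bound is Lemma~\ref{lem:fat}. The first
consequence is immediate. The second follows from
$\sum_{i\le n}\beta_i^2\le\log(en)\max_{i\le n}i\beta_i^2$. For its optimality,
apply Theorem~\ref{thm:ratio} with $\alpha^*=\alpha'$.
\end{proof}

\subsection{Chaining Without the Horizon}

The chaining argument of \cite[Lemma 6]{RS14} divides the offset
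$\alpha\eta_t^2$ among about $\log n$ scales. It also uses $\ell_\infty$ covers,
whose entropy carries another factor $\log n$. Both factors can be avoided.
Round $t$ needs only the scales between $\alpha|\eta_t|$ and
$\sqrt\alpha|\eta_t|$, and the offset can pay for the growth of the covers.

\begin{lemma}\label{lem:chain}
The right side of \eqref{eq:offset} is at most
$C\alpha^{-1}\log^3(e/\alpha)\sum_{i\le n}\beta_i^2$.
\end{lemma}

\subsection{The Construction}\label{sec:constr}

Fix $\sigma\ge0$ and an integer $k\ge2+\sigma$. Set
\[
m_j=k^{13}2^{k-j}\quad(1\le j\le k),\qquad
\Omega=\prod_{j=1}^k\{\pm1\}^{m_j},\qquad r_l=2\cdot2^{-l/4}.
\]
For $\omega=(\omega_1,\ldots,\omega_k)\in\Omega$ write
$\omega_{<j}=(\omega_1,\ldots,\omega_{j-1})$ and
$a_j(\omega)=\omega_j/\sqrt{m_j}$. We need codes whose words are more nearly
orthogonal when the messages share a longer prefix. The Gilbert--Varshamov
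argument for random linear codes (see \cite{MS77}) provides them.

\begin{lemma}\label{lem:code}
There are maps $z_j:\Omega\to\{\pm m_j^{-1/2}\}^{m_j}$, with $z_j(\omega)$
depending only on $\omega_{j+1},\ldots,\omega_k$, such that for $j<j'\le k$,
\[
\omega\ne\omega',\quad\omega_{<j'}=\omega'_{<j'}\quad\Longrightarrow\quad
\ip{z_j(\omega)}{z_j(\omega')}\le r_{j'-j}^2/2 .
\]
\end{lemma}

To each possible prefix $\omega_{<j}$, $1\le j\le k$, attach its own set of
$m_j$ covariates, called a \emph{cell} of level $j$. The union of all cells is a
\emph{block}. Define a function $g_\omega$ on the block by
\[
g_\omega=a_j(\omega)+\sigma z_j(\omega)\ \text{ on the cell }\omega_{<j}
\quad(1\le j\le k),\qquad g_\omega=0\ \text{ on all other cells}.
\]
We say that the cells $\omega_{<j}$ are \emph{on the path} of $\omega$.

Averaging many of the $g_\omega$ can cancel the codewords. To retain their
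effect in a convex class, we arrange copies of the block in a tree. Take one
copy for each word $U\in\Omega^l$, $0\le l<k^2$. For $W\in\Omega^{k^2}$, let
$h_W$ equal $g_{W_{l+1}}$ on the copy $(W_1,\ldots,W_l)$ for each $l<k^2$, and
zero on all other copies. Finally, let
\[
\F_{k,\sigma}=\Big\{\frac1k\sum_W\theta_Wh_W:\ \sum_W|\theta_W|\le1\Big\}.
\]
This class is convex and symmetric, has a finite domain, and is bounded by
$(1+\sigma)k^{-15/2}$. A mixture that averages within one block divides its mass
among the blocks below it, so it cannot do so often and remain large.

\section{Further Examples}

\begin{example}[Polynomial growth]
Let $\fat_\beta\asymp\beta^{-p}$ as $\beta\to0$, and fix $\alpha$. By
\eqref{eq:sandwich}, $V_n^\alpha\asymp1$ for $p<2$ and
$V_n^\alpha\asymp n^{1-2/p}$ for $p>2$, with no logarithmic factors. The
competitive ratios are $1$ and $\infty$, respectively.
\end{example}

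\begin{example}[Finitely many values]
If all functions take values in one finite set, then $\beta_i$ is either
eventually zero or bounded away from zero. Hence $c^*(\F)\in\{1,\infty\}$, as
for binary classes.
\end{example}

\begin{example}[Bounded noiseless loss with no finite ratio]
Let $\sigma_k=k^{-1/4}$ and take the $\ell_1$-sum of the classes
$\sigma_k\F_{k,\sigma_k}$, $k\ge3$. On component $k$ apply
Lemma~\ref{lem:upper} with $\alpha_k=1/(1+\sigma_k^2)\ge1/2$. Since
$1-\alpha_k\ge\sigma_k^2/2$, the total loss on noiseless data is at most
$C\sum_k(\nu_k+k^{-2})=O(1)$. On the other hand, Lemma~\ref{lem:walk} gives
$\sup_nV_n^\alpha\ge\sqrt k\,s-1$ for every $\alpha$ and all large $k$. This
convex class therefore has $c^*=\infty$.
\end{example}

\section{Lower Bounds}

A function that shatters a path may overshoot the witness by much more than
$\beta/2$. This obstructs lower bounds for square loss. It is handled in
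\cite{RS14} by modifying the class, and in \cite{JPR25} by modifying the
dimension. Here we let the forecaster compress the path. A large overshoot takes
more bits to record, but it also costs the forecaster more.

\begin{lemma}\label{lem:fat}
If $d\le\min\{n,\fat_\beta(\F)\}$, then $V_n^\alpha\ge(1-\alpha)^2\beta^2d/72$.
\end{lemma}

Against $\F_{k,\sigma}$, Nature reveals the bits in order and ignores the
codewords.

\begin{lemma}\label{lem:walk}
For each $\alpha\in(0,1)$ there are a random $f\in\F_{k,\sigma}$ and a random
sequence of length at most $k^{15}2^k$, with $|y_t|\le\alpha^{-1}k^{-15/2}$,
such that every forecaster has $\E\,\Reg^\alpha(f)\ge k(s-\sigma^2)$.
\end{lemma}

\section{List Decoding and Algorithms}

The forecaster that matches Lemma~\ref{lem:walk} has three ingredients. The
first is the Widrow--Hoff rule, with the potential analysis of \cite{CLW96}.
Given a box $\prod_x[-b(x),b(x)]$, it keeps a state $w$ in the box and predicts
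$w(x_t)$. It then replaces this coordinate by $w(x_t)+\alpha(y_t-w(x_t))$,
clipped to $[-b(x_t),b(x_t)]$.

\begin{lemma}\label{lem:wh}
Suppose the rule starts at $w_0$, visits the set $S$ of covariates, and ends at
$w$. For all real responses and all $f$ in the box,
\[
\Reg^\alpha(f)\le\sum_{x\in S}\big[s(w_0(x)-f(x))^2-(1+s)(w(x)-f(x))^2\big]
\le s\|w_0-f\|_2^2 .
\]
\end{lemma}

On a cell of level $j$ we take $b(x)=(1+\sigma)/\sqrt{m_j}$. Put
\[
\tau=k^{-2},\qquad K=(1+s)(1+\sigma)^2,\qquad \ell=\min\{k,\log_2n+2\}.
\]
The second ingredient is the main step. Among the doubly exponentially many
functions $g_\omega$, only a short list can beat the Widrow--Hoff rule by much
more than $\ell(s-\sigma^2)_+$.

\begin{lemma}\label{lem:list}
Run the rule on one block from $w_0=0$ for at most $n$ rounds. There is a list
$\Lambda\subseteq\Omega$, determined by the data, with
$|\Lambda|\le2^{k+1}\Lh/\tau$ and the following property. Let
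$f=\sum_{\omega'}\lambda_{\omega'}g_{\omega'}$ with
$\sum|\lambda_{\omega'}|\le1$. Let $\omega\notin\Lambda$, and write
$\lambda=\lambda_\omega$ and $\zeta=\sum_{\omega'\ne\omega}|\lambda_{\omega'}|$.
Then
\begin{equation}\label{eq:gamma}
\Reg^\alpha(f)\le\Gamma:=|\lambda|\big[\ell(s-\sigma^2)_++45K\big]+4Kk(\tau+\zeta).
\end{equation}
\end{lemma}

So, once the regret exceeds $\Gamma$, a short piece of advice identifies
$\omega$. The third ingredient removes the advice. It is the exponentiated
gradient bound of \cite{KW97}, in which the cost of advice scales with the
squared range of the predictions.

\begin{lemma}\label{lem:eg}
Consider countably many forecasters with predictions in $[-\gamma,\gamma]$,
losses $\Lh_i$ and prior probabilities $P_i$. For each $\tau\in(0,1)$ there is a
forecaster whose loss $\widetilde L$ satisfies, for all real responses and all $i$,
\[
(1-\tau)\widetilde L\le\Lh_i+2\gamma^2\tau^{-1}\log(1/P_i).
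\]
\end{lemma}

\subsection{The Forecaster}\label{sec:alg}

We describe the method for the unnormalized class $k\F_{k,\sigma}$.
\begin{enumerate}
\item Run the Widrow--Hoff rule on every block, starting from zero. A block has
a \emph{checkpoint} at the end of each round in which its cumulative loss
reaches or passes a new positive multiple of $\tau$. Number the checkpoints of
all blocks together as $1,2,\ldots$, in order of time.
\item An \emph{instruction} is a triple $(i_1,i_2,i_3)$ of nonnegative integers.
At checkpoint $i_1$, it resets the state of the block concerned to
$(i_3\tau-1)g_\omega$, where $\omega$ is the $i_2$-th element of that block's
current list in a fixed order. It is ignored if the checkpoint or the element
does not exist, if $i_3\tau>2$, or if the block has already been reset.
\item Each sequence of $k^3$ instructions defines a forecaster. Give it the
prior probability $\prod_i\frac1{(i+1)(i+2)}$, where $i$ runs over its $3k^3$
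integers. Combine these forecasters by Lemma~\ref{lem:eg}.
\end{enumerate}

\begin{lemma}\label{lem:upper}
Let $k\ge\max\{2+\sigma,2/\sqrt\alpha\}$. Run the method with step size
$\alpha-2\tau$ on the responses $ky_t$, and divide its predictions by $k$. For
all $n\ge1$, all sequences of at most $n$ rounds with real responses, all
$\nu\in[0,1]$ and all $f\in\nu\F_{k,\sigma}$,
\[
\Reg^\alpha(f)\le\nu\big[(s-\sigma^2)_+\log_2n+C\alpha^{-2}(1+\sigma)^2\big]+2k^{-2}.
\]
\end{lemma}

\begin{thebibliography}{99}
\bibitem{AHKKV23} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi and
G.~Velegkas. Optimal learners for realizable regression: PAC learning and online
learning. \emph{NeurIPS}, 2023.
\bibitem{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online
learning. \emph{COLT}, 2009.
\bibitem{CLW96} N.~Cesa-Bianchi, P.~Long and M.~Warmuth. Worst-case quadratic
loss bounds for prediction using linear functions and gradient descent.
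\emph{IEEE Transactions on Neural Networks}, 7, 1996.
\bibitem{DMM26} I.~Doron-Arad, I.~Mehalel and E.~Mossel. Online realizable
regression and applications for ReLU networks. arXiv:2602.19172, 2026.
\bibitem{FHMM23} Y.~Filmus, S.~Hanneke, I.~Mehalel and S.~Moran. Optimal
prediction using expert advice and randomized Littlestone dimension.
\emph{COLT}, 2023.
\bibitem{JPR25} Z.~Jia, Y.~Polyanskiy and A.~Rakhlin. A gapped scale-sensitive
dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618,
2025.
\bibitem{KW97} J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient
descent for linear predictors. \emph{Information and Computation}, 132, 1997.
\bibitem{MS77} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.
\bibitem{RS14} A.~Rakhlin and K.~Sridharan. Online nonparametric regression.
\emph{COLT}, 2014. Statement numbers refer to arXiv:1402.2594.
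\bibitem{RST15} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via
sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{SST10} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and
fast rates. \emph{NIPS}, 2010.
\bibitem{Vovk98} V.~Vovk. A game of prediction with expert advice. \emph{Journal
of Computer and System Sciences}, 56, 1998.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
\emph{Weighted covers.} An expert is a map from finite sequences of covariates
to reals. Let $d=\fat_\delta(\F)<\infty$ and $q\in(0,1]$. We claim that there is
a countable family of experts, with lengths satisfying
$\sum_ve^{-\len(v)}\le1$, such that for all $f\in\F$, $T$ and $x_{1:T}$, some
$v$ has
\begin{equation}\label{eq:cover}
\max_{t\le T}|v(x_{1:t})-f(x_t)|\le\delta,\qquad\len(v)\le qT+d\log(5/q).
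\end{equation}
This is a weighted form of the expert constructions in \cite{BPS09,RST15}.

Give the empty class dimension $-1$. For a nonempty $\G\subseteq\F$ and a point
$x$, let $u^*$ be the supremum of those $u$ for which $\{f\in\G:f(x)\ge u\}$ has
the same $\fat_\delta$ as $\G$. Put $p=u^*-\delta/2$. The subclass
$\G^+=\{f(x)>p+\delta\}$ has smaller dimension, by the definition of $u^*$. So
does $\G^-=\{f(x)<p-\delta\}$. Otherwise $\G^-$ and $\{f(x)\ge p\}$ would both
have full dimension, and their shattered trees could be joined at the root $x$
with witness $p-\delta/2$.

An expert is specified by $r\le d$ times $t_1\le\dots\le t_r$ and $r$ signs. It
starts with $\G=\F$. In round $t$ it processes in order the indices $i$ with
$t_i=t$. For each, it replaces $\G$ by $\G^+$ or $\G^-$, according to the $i$-th
sign, and recomputes $p$. It then predicts $p$, or $0$ if $\G$ is empty. Given
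$f$, make such a correction whenever $|f(x_t)-p|>\delta$, keeping $f$ in $\G$.
Each correction lowers the dimension, so at most $d$ are needed. With $t_0=0$,
summing over the gaps $t_i-t_{i-1}$ gives
\[
\sum_ve^{-qt_r}\le\sum_{r=0}^d\Big(\frac2{1-e^{-q}}\Big)^r\le(5/q)^d.
\]
So $\len(v)=qt_r+d\log(5/q)$ proves the claim.

\emph{A maximal inequality.} For countably many real trees $h^v$ with
$\sum_ve^{-\len(v)}\le1$, and any $\lambda>0$,
\begin{equation}\label{eq:max}
\E\sup_v\Big[\sum_t\Big(\epsilon_th_t^v-\frac{(h_t^v)^2}{2\lambda}\Big)
-\lambda\,\len(v)\Big]\le0.
\end{equation}
Indeed, the exponential of $1/\lambda$ times the bracket has mean at most
$e^{-\len(v)}$. Sum over $v$ and apply Jensen's inequality.

\emph{Chaining.} Fix the trees in \eqref{eq:offset} and a number $\rho>\beta_n$.
Let $\kappa\in(0,1/2]$ be chosen later, and set
\[
\delta_i=2^i\rho,\qquad d_i=\fat_{\delta_i}(\F)<n,\qquad
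I=\lceil\log_2(1/\kappa)\rceil,\qquad q=\kappa^2/I.
\]
The \emph{type} of round $t$ is the least $b\ge0$ with
$\kappa|\eta_t|\le\delta_b$. It is a function of $\epsilon_{1:t-1}$, and
\begin{equation}\label{eq:type}
\delta_b^2\le\rho^2+4\kappa^2\eta_t^2.
\end{equation}
Fix $b$, let $a=\max\{0,b-I\}$, and let $T$ be the number of rounds of type $b$.
Run the experts of scales $\delta_a,\ldots,\delta_b$ on these rounds only. Given
a path and $f$, choose $v^a,\ldots,v^b$ by \eqref{eq:cover}. In a round of type
$b$, the quantity $4\epsilon_t\eta_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2$ is at most
\[
4|\eta_t|\delta_a+\delta_b^2
+\sum_{i=a}^{b-1}4\epsilon_t\eta_t(v^i_t-v_t^{i+1})
+\Big[4\epsilon_t\eta_t(v_t^b-\mu_t)-\tfrac12(v_t^b-\mu_t)^2\Big].
\]
Since $\delta_a\le\rho+\kappa\delta_b$, the first two terms total at most
$4\rho|\eta_t|+5\delta_b^2$.

For the bracket use \eqref{eq:max} with $\lambda=16\delta_b^2/\kappa^2$. For the
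$i$-th link use \eqref{eq:max} over all pairs of experts, with their lengths
added and their difference clipped to $[-3\delta_i,3\delta_i]$. Clipping does
not affect the chosen pair. With $\lambda=72I\delta_i^2/\kappa^2$, the quadratic
term in \eqref{eq:max} is at most $\delta_b^2/I$ per round. Thus the sum over
the rounds of type $b$ is at most
\[
Z_b+4\rho\sum_{t\text{ of type }b}|\eta_t|+6T\delta_b^2
+\frac{CI}{\kappa^2}\sum_{i=a}^b\delta_i^2\big(qT+d_i\log(5/q)\big),
\]
where $Z_b$ does not depend on $f$ and $\E Z_b\le0$. By the choice of $q$, the
terms containing $T$ total at most $C_1T\delta_b^2$ for an absolute constant
$C_1\ge1$. Also $\log(5/q)\le CI$.

Take $\kappa^2=\alpha/(8C_1)$. Sum over the finitely many types in the tree, use
\eqref{eq:type}, and subtract $\alpha\sum\eta_t^2$. Each scale $i$ is used by at
most $I+1$ types, and $4\rho|\eta|-\alpha\eta^2/2\le8\rho^2/\alpha$. The
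expectation in \eqref{eq:offset} is therefore at most
\[
(C_1+8/\alpha)\,n\rho^2+\frac{CI^3}{\alpha}\sum_{i\ge0}\delta_i^2d_i.
\]
Since $d_i\ge m$ implies $\delta_i\le\beta_m$, the last sum is at most
$\frac43\sum_{m<n}\beta_m^2$. Let $\rho\downarrow\beta_n$ and use
$n\beta_n^2\le\sum_{m\le n}\beta_m^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:code}}]
Fix $j$. For each of the $m_j$ coordinates, independently choose a uniformly
random subset of the bit positions in $\omega_{j+1},\ldots,\omega_k$. Let that
coordinate of $z_j(\omega)$ be $m_j^{-1/2}$ times the product of the chosen
bits.

Let $\omega\ne\omega'$ agree before level $j'>j$. Then
$\ip{z_j(\omega)}{z_j(\omega')}$ depends only on the set of positions where they
differ, and it is an average of $m_j$ independent uniform signs. There are fewer
than $4^{m_{j'}}$ such sets. By Hoeffding's inequality, the average exceeds
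$r_{j'-j}^2/2=2\sqrt{m_{j'}/m_j}$ with probability at most $e^{-2m_{j'}}$. The
total failure probability is at most $\sum_{m\ge2}(4/e^2)^m<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fat}}]
Fix $V>V_n^\alpha$, a forecaster with regret at most $V$, and trees $x,\mu$ of
depth $d$ that witness shattering. Let
$r=\lceil\sqrt{2/(1-\alpha)}\rceil\ge2$ and $h=\beta/(2r)$. Note that
$r^2\le6/(1-\alpha)$.

We encode a path $\epsilon$, shattered by $f$, as an integer vector $z$. Begin
with an empty history. At step $t$, let $\hat y$ be the prediction at $x_t$
given the current history. Guess that $\epsilon_t$ is the sign of
$\hat y-\mu_t$, with ties broken as $+1$. If the guess is correct, set $z_t=0$
and leave the history unchanged. Otherwise
$\epsilon_t(f(x_t)-\hat y)\ge\beta/2$. In that case set
$z_t=\lfloor|f(x_t)-\hat y|/h\rfloor\ge r$, and append
$(x_t,\hat y+\epsilon_thz_t)$ to the history. This response lies between
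$\hat y$ and $f(x_t)$, hence in $[-B,B]$. By induction on $t$, the vector $z$
determines both the history and $\epsilon$.

In an appended round the forecaster loses $h^2z_t^2$, while $f$ loses at most
$h^2\le(1-\alpha)h^2z_t^2/2$. The regret guarantee gives
\[
\sum_tz_t^2\le\frac{2V}{(1-\alpha)h^2}\le Q:=\frac{48V}{(1-\alpha)^2\beta^2}.
\]
Summing $\exp(-\sum_tz_t^2)$ over the $2^d$ distinct encodings yields
\[
2^de^{-Q}\le\Big(1+\sum_{i\ge2}e^{-i^2}\Big)^d\le1.02^d.
\]
Hence $Q\ge2d/3$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:walk}}]
Draw $W$ uniformly and let $f=h_W/k$. Visit the blocks $(W_1,\ldots,W_l)$ in
order of $l$. In each, with $\omega=W_{l+1}$, visit the cells $\omega_{<j}$ in
order of $j$. Present every covariate of the cell once, with response vector
$a_j(\omega)/(\alpha k)$. The length is $k^2\sum_jm_j\le k^{15}2^k$.

The sign of each response is independent of everything the forecaster has seen.
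Its expected loss on a cell is therefore at least $1/(\alpha k)^2$. The vector
$a_j(\omega)$ is centered and independent of $z_j(\omega)$, so the expected loss
of $f$ on the cell is
\[
k^{-2}\,\E\|sa_j(\omega)-\sigma z_j(\omega)\|_2^2=k^{-2}(s^2+\sigma^2).
\]
Since $(1-\alpha)/\alpha^2-s^2=s$, each of the $k^3$ cells contributes at least
$k^{-2}(s-\sigma^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:wh}}]
In round $t$ write $e=y_t-w(x_t)$ and $d=f(x_t)-w(x_t)$. As $1+s=1/\alpha$,
\[
(1-\alpha)e^2-(d-e)^2=sd^2-(1+s)(d-\alpha e)^2.
\]
After the update and the clipping, the error $d'$ at $x_t$ satisfies
$|d'|\le|d-\alpha e|$. So the round contributes at most $sd^2-(1+s)d'^2$. Sum
over the visits to each covariate and drop the nonpositive intermediate terms.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:list}}]
For a cell $u$, let $S_u$ be its set of visited covariates. A subscript $u$ on a
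vector denotes restriction to $u$. Every vector in the box has Euclidean norm at
most $1+\sigma$ on each cell, and $w_u$ vanishes off $S_u$. Call a cell
\emph{active} if the forecaster's loss on it exceeds $\tau$. There are at most
$\Lh/\tau$ active cells.

\emph{The list.} Put $\omega$ in $\Lambda$ if there are levels $j<j'$ such that
the cell $\omega_{<j'}$ is active and, for $u=\omega_{<j}$,
\begin{equation}\label{eq:bad}
|\ip{w_u}{z_j(\omega)}|>(1+\sigma)r_{j'-j}\qquad\text{or}\qquad
|\ip{\mathbf 1_{S_u}a_j(\omega)}{z_j(\omega)}|>r_{j'-j}.
\end{equation}
Fix an active cell of level $j'$ and a level $j<j'$, and write $r=r_{j'-j}$.
This fixes $\omega_{<j'}$, and hence both $u$ and $a_j(\omega)$. Condition
\eqref{eq:bad} then says that $\ip v{z_j(\omega)}>r$ for one of four fixed
vectors $v$ of norm at most one.

We now apply the argument of the Johnson bound (see \cite{MS77}). Suppose $N$
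completions of $\omega_{<j'}$ satisfy this inequality for the same $v$. By
Lemma~\ref{lem:code},
\[
N^2r^2\le\Big\|\sum z_j(\omega)\Big\|_2^2\le N+N^2r^2/2,
\]
so $N\le2/r^2$. Each active cell therefore adds at most
$\sum_{l=1}^{k-1}8/r_l^2\le2^{k+1}$ elements to $\Lambda$.

\emph{The regret.} By Lemma~\ref{lem:wh}, the rounds in cell $u$ contribute at
most
\[
\Psi_u(f)=\sum_{x\in S_u}\big[sf(x)^2-(1+s)(w(x)-f(x))^2\big].
\]
The gradient of $\Psi_u$ is $2\cdot\mathbf 1_{S_u}((1+s)w-f)$. On the box its
norm is at most $4(1+s)(1+\sigma)$. Moreover,
\begin{equation}\label{eq:rest}
\sum_u\|(f-\lambda g_\omega)_u\|_2\le\zeta k(1+\sigma).
\end{equation}
Thus replacing $\Psi_u(f)$ by $\Psi_u(\lambda g_\omega)$ on any collection of
cells costs at most $4Kk\zeta$ in total. There are four kinds of cell.
\begin{itemize}
\item A cell off the path of $\omega$ has $\Psi_u(\lambda g_\omega)=\Psi_u(0)\le0$.
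\item On an inactive cell on the path, we bound the regret directly by the
forecaster's loss. These cells contribute at most $k\tau$.
\item The deepest active cell on the path, if there is one, has
$\Psi_u(\lambda g_\omega)\le s\lambda^2(1+\sigma)^2\le K|\lambda|$. Call its
level $j'$.
\item Every other active cell on the path has a level $j<j'$. Both inequalities
in \eqref{eq:bad} fail for it, because $\omega\notin\Lambda$.
\end{itemize}
Consider a cell of the last kind. Let $a,z,w$ denote one coordinate of
$a_j(\omega),z_j(\omega),w_u$. Since $a^2=z^2=1/m_j$,
\[
s\lambda^2(a+\sigma z)^2-(1+s)(w-\lambda a-\lambda\sigma z)^2
=\frac{\lambda^2(s-\sigma^2)}{m_j}-(1+s)(w-\lambda a)^2
+2\lambda\sigma z\big((1+s)w-\lambda a\big).
\]
Summing over $S_u$ and using the failure of \eqref{eq:bad}, we get
\[
\Psi_u(\lambda g_\omega)\le|\lambda|\Big[(s-\sigma^2)_+\min\{1,n/m_j\}+4Kr_{j'-j}\Big].
\]
Finally, $\sum_j\min\{1,n/m_j\}\le\ell$ and $\sum_{l\ge1}r_l<11$. Adding the
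contributions gives \eqref{eq:gamma}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:eg}}]
Let $v_{t,i}$ be the predictions, and set $\eta=\tau/(2\gamma^2)$. Predict their
mean $\hat y_t$ under weights proportional to
$P_i\exp(2\eta\sum_{t'<t}e_{t'}v_{t',i})$, where $e_t=y_t-\hat y_t$. By
Hoeffding's lemma, applied in each round,
\[
\sum_iP_i\exp\Big(2\eta\sum_te_t(v_{t,i}-\hat y_t)\Big)
\le\exp\big(2\eta^2\gamma^2\widetilde L\big).
\]
Hence $\widetilde L-\Lh_i\le2\sum_te_t(v_{t,i}-\hat y_t)
\le\eta^{-1}\log(1/P_i)+\tau\widetilde L$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:upper}}]
We first analyze the method of Section~\ref{sec:alg} with step size $\alpha$,
against $f=\sum_W\theta_Wh_W$ with $\sum|\theta_W|\le\nu$. Fix the data. All
forecasters involved are deterministic, so we may select the instructions in
hindsight.

\emph{Heavy and light blocks.} For a word $U$, let $\pi(U)$ be the sum of
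$|\theta_W|$ over the words $W$ that extend $U$. At each depth these masses sum
to at most $\nu$. On block $U$, the function $f$ equals
$f_U=\sum_\omega\lambda_\omega g_\omega$ with $|\lambda_\omega|\le\pi(U\omega)$.
Choose $\omega=\omega_U$ to maximize $\pi(U\omega)$, and define
$\lambda_U,\zeta_U,\Gamma_U$ as in Lemma~\ref{lem:list}.

Call $U$ \emph{heavy} if $\pi(U)\ge1/k$, and \emph{light} otherwise. There are
at most $\nu k^3$ heavy blocks. For every block,
\[
\pi(U)^2-\sum_\omega\pi(U\omega)^2\ge\pi(U)\big(\pi(U)-\pi(U\omega_U)\big)
\ge\pi(U)\zeta_U.
\]
The left sides telescope to at most $\nu^2$. Therefore
\begin{equation}\label{eq:mass}
\sum_{U\text{ heavy}}\zeta_U\le\nu k,\qquad
\sum_U|\lambda_U|\le\sum_U\pi(U)\le\nu k^2.
\end{equation}

\emph{The instructions.} Light blocks are never reset. By Lemma~\ref{lem:wh},
the regret on a light block is at most $s\|f_U\|_2^2\le Kk\pi(U)^2\le K\pi(U)$.

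For a heavy block, consider its first checkpoint at which the regret on the
block exceeds $\Gamma_U$. If there is none, the final regret on the block is at
most $\Gamma_U+\tau$. Otherwise Lemma~\ref{lem:list} shows that $\omega_U$ is on
the list at that moment. Use one instruction to reset the state to
$\lambda'g_{\omega_U}$, where $|\lambda'|\le1$ and $|\lambda'-\lambda_U|\le\tau$.

All states and comparator values are bounded by
$\gamma=(1+\sigma)k^{-13/2}$. So one round adds at most $4s\gamma^2\le K\tau$ to
the regret. The rounds of a block strictly between two consecutive checkpoints
of that block, or before its first, have total loss below $\tau$. Hence the
regret up to the reset is at most $\Gamma_U+2K\tau$. By Lemma~\ref{lem:wh} and
\eqref{eq:rest}, the regret after the reset is at most
\[
s\|f_U-\lambda'g_{\omega_U}\|_2^2
\le2s(1+\sigma)\sum_u\|(f_U-\lambda'g_{\omega_U})_u\|_2\le2Kk(\zeta_U+\tau).
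\]
In either case a heavy block contributes at most
\[
|\lambda_U|\big[\ell(s-\sigma^2)_++45K\big]+8Kk(\tau+\zeta_U).
\]
Fill the unused instructions with zeros, and let $\Lh$ be the loss of the
resulting forecaster. Summing over all blocks with \eqref{eq:mass} gives
\begin{equation}\label{eq:advised}
(1-\alpha)\Lh-L(f)\le\nu k^2\big[\ell(s-\sigma^2)_++62K\big].
\end{equation}

\emph{The cost of the instructions.} There are at most $\Lh/\tau$ checkpoints.
Together with the bound on the lists, this shows that every integer used is at
most $M=2^{k+1}k^2(1+\Lh)$. The prior probability $P$ of our instructions
therefore satisfies
\[
\log(1/P)\le6k^3\log(M+2)\le6k^3(3k+\Lh).
\]
We have $\gamma^2\le k^{-11}$ and $12k^{-6}\le\tau$. By Lemma~\ref{lem:eg}, the
loss $\widetilde L$ of the combined forecaster satisfies
\[
(1-\tau)\widetilde L\le\Lh+\tau(3k+\Lh)\le(1+\tau)\Lh+2.
\]
It follows that $(1-\alpha-2\tau)\widetilde L-L(f)$ is at most the right side of
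\eqref{eq:advised} plus $2$.

\emph{Conclusion.} Apply this with $\alpha_0=\alpha-2\tau\ge\alpha/2$ in place
of $\alpha$. Then $s(\alpha_0)-s(\alpha)\le4\tau/\alpha^2$, and the
corresponding $K$ is at most $2(1+\sigma)^2/\alpha$. Since
$\ell=\min\{k,\log_2n+2\}$, we obtain
\[
(1-\alpha)\widetilde L-L(f)\le
\nu k^2\big[(s-\sigma^2)_+\log_2n+C\alpha^{-2}(1+\sigma)^2\big]+2.
\]
Dividing responses, predictions and $f$ by $k$ divides this bound by $k^2$.
\end{proof}

\end{document}
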